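\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ob}{\mathrm{ob}}
\newcommand{\hpd}{\mathrm{hpd}}
\newcommand{\et}{\mathrm{et}}
\newcommand{\DD}{\mathcal D}
\newcommand{\EE}{\mathcal E}
\newcommand{\re}{\operatorname{Re}}

\title{Are Empirical Bayes Credible Regions Shorter Than the Classical Interval?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Empirical Bayes methods use a prior learned from related populations to shorten the classical interval $X\pm z$. If only marginal coverage is required, the correct prior cannot increase the optimal expected length. We ask whether the same is true of ordinary credible regions. With Laplace errors it is false at every level. With Gaussian errors it is true for all priors once the level exceeds an absolute constant, and we find the smallest possible saving. Per unit reduction in mean squared error, it is $(\pi^2+o(1))z^{-3}$ for highest posterior density regions and for optimal marginal regions, and $(\pi^2-1+o(1))z^{-3}$ for equal-tailed intervals. Periodic priors attain these constants. At the $95\%$ level we prove the weaker statement that no prior increases the expected length by more than $6\%$.
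\end{abstract}

\section{Introduction}

Suppose that a parameter $\theta$ of a target population has an approximately Gaussian estimator $X$, and that related populations reveal how $\theta$ varies. Law, B\"uhlmann and Ritov \cite{LBR} use this information to replace the classical interval by a level set of the posterior density. In units of the standard error, their limiting model is
\begin{equation}\label{model}
X\mid\theta\sim\mathcal N(\theta,1),\qquad \theta\sim\Pi .
\end{equation}
The classical interval is $X\pm z$, where $z$ is the upper $\alpha/2$ point of the error distribution. The purpose of learning $\Pi$ is to obtain something shorter, under one of two requirements.

\begin{definition}\label{def:marginal}
A region $\mathcal I(X)$ has \emph{marginal coverage} if $\pr(\theta\in\mathcal I(X))\ge1-\alpha$. The infimum of the expected Lebesgue measure of such regions is $L_\ob(\Pi)$.
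\end{definition}

\begin{definition}\label{def:credible}
A region is \emph{credible} if $\pr(\theta\in\mathcal I(X)\mid X)\ge1-\alpha$ almost surely. The corresponding infimum is $L_\hpd(\Pi)$. The expected length of the equal-tailed credible interval is $L_\et(\Pi)$.
\end{definition}

The first problem leads to the oracle Bayes region of \cite{LBR}, which cuts the posterior density at a single threshold. The second leads to the highest posterior density region, whose threshold depends on $X$. Clearly $L_\ob\le L_\hpd\le L_\et$.

The classical interval satisfies Definition \ref{def:marginal}, so $L_\ob\le2z$ for every prior. It generally does not satisfy Definition \ref{def:credible}. This leaves the following question: \emph{can a statistician who knows the prior, and reports the usual credible region, do worse on average than one who ignores the related populations?} The expected posterior variance is always below one, but no law of total variance is available for quantiles.

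\subsection{Existing Works and Contributions}

Empirical Bayes intervals for Gaussian priors were developed by Morris \cite{Morris}, and Armstrong, Koles\'ar and Plagborg-M\o ller \cite{AKP} made their marginal coverage robust to the prior. Nonparametric intervals were considered by Jiang \cite{Jiang}. Besides \cite{LBR}, the closest works are those of Kim and Sen \cite{KS} and Xie \cite{Xie}. Kim and Sen estimate the optimal marginal region and note that it can be shorter than the highest posterior density region. Xie establishes the coverage of estimated equal-tailed intervals and finds in simulations that they are shorter than $2z$. We know of no theorem comparing credible regions with $2z$ for general priors.

We prove such a theorem for all sufficiently high levels and determine the worst-case saving, with its asymptotic constant, for each of the three regions. We also give an explicit bound at every level and show that the comparison can be reversed for non-Gaussian errors.

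Three classical ideas enter the proofs. Expected length is computed by exchanging the order of integration, as in Pratt \cite{Pratt}. The reduction in mean squared error is a Fisher information, by Brown's identity \cite{Brown}. Finally, Lemma \ref{lem:flat} is a quantitative instance of the principle of Choquet and Deny \cite{CD} that invariance under convolution forces constancy. The constant $\pi^2$ comes from a Wirtinger inequality for the square root of a density, as it does in Bickel's different problem of a bounded normal mean \cite{Bickel}.

\subsection{Organization}

Section \ref{sec:examples} examines Gaussian and periodic priors. Section \ref{sec:oracle} states the main results, and Section \ref{sec:eb} applies them to estimated priors. Proofs and lemmata are collected in Section \ref{sec:proofs}.

\subsection{Notation}

The prior $\Pi$ is any probability measure on $\mathbb R$, and $\pi$ is the usual constant. We write $\lambda$ for Lebesgue measure and $\phi$ for the standard Gaussian density. Put $\beta=\alpha/2$ and $\kappa=\phi(z)/\beta$, so that $z<\kappa<z+1/z$ under \eqref{model}. The equal-tailed interval is the shortest closed interval leaving posterior probability at most $\beta$ on each side.

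Let $f$ be the marginal density of $X$ and let $Z=\theta-X$. Then $\mu(x)=\E[Z\mid X=x]=f'(x)/f(x)$, and knowing the prior reduces the mean squared error by
\[
I(\Pi)=1-\E\operatorname{Var}(\theta\mid X)=\int (f')^2/f\in(0,1].
\]

\section{Gaussian and Periodic Random Effects}\label{sec:examples}

If $\Pi$ is Gaussian, the three regions coincide and have length $2z\sqrt{1-I(\Pi)}$, so they save at least $zI(\Pi)$. If $\Pi$ is log-concave, each posterior is the image of $\mathcal N(0,1)$ under a monotone contraction \cite{Caffarelli}, so the equal-tailed interval is never longer than $2z$. For general priors there is no such pointwise statement: midway between two distant clusters of equal mass, the interval spans both.

The elementary bound in general comes from Markov's inequality. The upper endpoint is at most $X+z+\E[(Z-z)_+\mid X]/\beta$, and therefore
\begin{equation}\label{markov}
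L_\et(\Pi)\le2\kappa .
\end{equation}

The delicate priors turn out to be periodic perturbations of the flat prior. We describe them for a general error density.

\begin{proposition}\label{prop:periodic}
Let $X-\theta$ be independent of $\theta$ with an even, continuous density $\varphi$ that is smooth with $\varphi'<0$ on $(0,\infty)$. Let $z$ be its upper $\alpha/2$ point and $k=-\varphi'(z)/\varphi(z)$. For $\omega>0$ put
\[
a=\int\cos(\omega s)\varphi(s)\,ds,\qquad A=e^{i\omega z}-a,\qquad
B=\frac{k}{\varphi(z)}\int_z^\infty(e^{i\omega s}-a)\varphi(s)\,ds .
\]
Let $\Pi_{\epsilon,n}$ have density proportional to $(1+\epsilon\cos\omega\theta)\one\{|\theta|\le n\}$. Then, as $\epsilon\downarrow0$,
\[
\liminf_{n\to\infty}L_\bullet(\Pi_{\epsilon,n})\ge2z+\frac{\epsilon^2}{2k}\big(\rho_\bullet-|A|^2\big)-O(\epsilon^3),
\]
where $\rho_\ob=0$, $\rho_\hpd=\{\re(B-A)\}^2$ and $\rho_\et=|B-A|^2$.
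\end{proposition}

Here $|A|^2$ is the gain from knowing the prior, and $\rho_\bullet$ is the cost of imposing the level at every value of $X$. The gain nearly disappears when $z$ is large and the prior has period $z$.

\section{Oracle Bayes}\label{sec:oracle}

Return to model \eqref{model}. For each of the three regions, define the worst-case saving in length per unit saving in mean squared error by
\[
\gamma_\bullet(\alpha)=\inf_\Pi\frac{2z-L_\bullet(\Pi)}{I(\Pi)} .
\]

\begin{theorem}\label{thm:main}
As $\alpha\to0$,
\[
z^3\gamma_\ob(\alpha)\to\pi^2,\qquad z^3\gamma_\hpd(\alpha)\to\pi^2,\qquad z^3\gamma_\et(\alpha)\to\pi^2-1 .
\]
\end{theorem}

The infimum is taken before the limit, so the prior may depend on $\alpha$. Since $\pi^2>1$, the question of the introduction has the following answer.

\begin{corollary}\label{cor:shorter}
There is an absolute constant $\alpha_0>0$ such that, for every $\alpha\le\alpha_0$ and every prior,
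\[
L_\hpd(\Pi)\le L_\et(\Pi)<2z .
\]
For these levels the supremum of either length over all priors equals $2z$.
\end{corollary}

The guaranteed saving is smaller than the saving at a Gaussian prior by a factor of order $z^4$. In this worst-case sense, the single threshold of \cite{LBR} has no first-order advantage over the highest posterior density region.

\begin{remark}\label{rem:split}
The constant $\pi^2$ is achieved by a credible \emph{interval}. It leaves posterior probability $\beta(1+b)$ above and $\beta(1-b)$ below, where $b$ is $\mu(X)/z$ clipped to $[-1/2,1/2]$.
\end{remark}

\subsection{Fixed Confidence Levels}

We have not computed $\alpha_0$, and the proof would give a very small value. In particular, we do not know whether Corollary \ref{cor:shorter} holds at $\alpha=0.05$. A separate argument limits any possible failure.

\begin{theorem}\label{thm:fixed}
For every $\alpha\in(0,1)$, every prior and every $\tau>0$,
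\[
L_\et(\Pi)\le\frac{2\tau}{\beta}+2\int\sup_{y\in\mathbb R}\Big\{y-\frac{\tau(y-s)_+}{\phi(y)}\Big\}\phi(s)\,ds .
\]
\end{theorem}

Numerical evaluation gives the following bounds on $L_\et/(2z)$, rounded upward.
\[
\begin{array}{l|ccc}
\alpha&0.10&0.05&0.01\\ \hline
\text{Elementary bound \eqref{markov}}&1.26&1.20&1.13\\
\text{Theorem \ref{thm:fixed}}&1.09&1.06&1.03\\
\text{Value of }\tau&0.021&0.01&0.00165
\end{array}
\]

\subsection{Non-Gaussian Errors}

The inequality $L_\ob\le2z$ holds for every symmetric error density, whereas Corollary \ref{cor:shorter} depends on the shape of that density.

\begin{theorem}\label{thm:laplace}
If the errors have a Laplace distribution, then for every $\alpha\in(0,1)$ there is a prior with a bounded, compactly supported density such that $L_\hpd(\Pi)>2z$. For errors with any fixed Student $t$ distribution, the same holds for all sufficiently small $\alpha$.
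\end{theorem}

\section{Empirical Bayes}\label{sec:eb}

To guard against long nonparametric regions, \cite{LBR} simulate the expected length under the estimated prior and revert to the classical interval unless it is below $2z$. Corollary \ref{cor:shorter} applies to any estimated prior, including a discrete one. Hence, for $\alpha\le\alpha_0$, the expected length that such a simulation estimates is below $2z$ for the equal-tailed interval as well.

The comparison also passes to the actual sampling distribution. Let $\theta_n$ be the target parameter and $X_n$ its estimator, centered at a common value and divided by the standard error.

\begin{corollary}\label{cor:eb}
Suppose that $(\theta_n,X_n)$ converges in distribution to $(\theta,X)$ from \eqref{model}, that $\Pi$ has a positive density, and that $\widehat\Pi_n\to\Pi$ weakly in probability. Form the equal-tailed interval from $X_n$, $\widehat\Pi_n$ and the Gaussian likelihood. Its coverage tends to $1-\alpha$, and its length converges in distribution to a variable with mean $L_\et(\Pi)$. This mean is below $2z$ if $\alpha\le\alpha_0$.
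\end{corollary}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition \ref{prop:periodic}]
Let $h(\theta)=\epsilon\cos\omega\theta$. First use the improper prior $1+h$, whose marginal is $f=1+ah$. Put
\[
A_\pm=h(x\pm z)-ah(x)=\epsilon\re(Ae^{\pm i\omega x}),\qquad B_\pm=\epsilon\re(Be^{\pm i\omega x}).
\]
For $\eta_\pm=O(\epsilon)$, Taylor expansion gives, uniformly in $x$,
\[
\frac{f(x)}{\varphi(z)}\big\{\pr(\pm(\theta-x)>z+\eta_\pm\mid x)-\beta\big\}
=\frac{B_\pm}k-\{1+h(x\pm z)\}\eta_\pm+\frac k2\eta_\pm^2+O(\epsilon^3).
\]
Thus the interval $S=[x-z-\eta_-,x+z+\eta_+]$ satisfies
\begin{equation}\label{expand}
f(x)\Big\{\lambda(S)+\frac{\pr(\theta\notin S\mid x)-\alpha}{\varphi(z)}\Big\}
=2zf(x)+\frac1{2k}\sum_\pm\big\{2B_\pm-A_\pm^2+(k\eta_\pm-A_\pm)^2\big\}+O(\epsilon^3).
\end{equation}
Since $\varphi'<0$ on $(0,\infty)$, posterior level sets at heights near $\varphi(z)$ are intervals for small $\epsilon$. The implicit function theorem gives the following values of $k\eta_\pm-A_\pm$, up to $O(\epsilon^2)$:
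\begin{enumerate}
\item zero, for the level set at height $\varphi(z)$;
\item $\frac12\sum_\pm(B_\pm-A_\pm)=\epsilon\re(B-A)\cos\omega x$, for the level set with posterior probability $1-\alpha$;
\item $B_\pm-A_\pm$, for the equal-tailed interval.
\end{enumerate}
Averaging \eqref{expand} over a period yields the three stated expressions.

We now pass to proper priors. For any set $S$, posterior density $p(\cdot\mid x)$ and $\tau>0$,
\[
\lambda(S)+\frac{\pr(\theta\notin S\mid x)-\alpha}{\tau}\ge\frac1\tau\Big\{\int\min\{p(\theta\mid x),\tau\}\,d\theta-\alpha\Big\},
\]
with equality for the level set at height $\tau$. The expectation of the right side bounds $L_\ob$ from below when $\tau=\varphi(z)$. It bounds $L_\hpd$ from below when $\tau=\tau(x)$ is the threshold in case 2. In both cases the right side is bounded and Lipschitz in the posterior for total variation.

Uniformly over $|x|\le n-\sqrt n$, the posterior under $\Pi_{\epsilon,n}$ converges to the improper-prior posterior, in total variation and in its quantiles. On the same range the marginal density is $(1+o(1))f(x)/(2n)$. This range has probability tending to one, which proves all three bounds.
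\end{proof}

We next prepare the lower bounds in Theorem \ref{thm:main}. Lemma \ref{lem:point} bounds the saving from below by a divergence $\DD$, up to error terms, and Lemma \ref{lem:flat} controls those terms by $\DD$.

Fix a sufficiently small $\delta\in(0,1/10)$. Until the end of that proof, $z$ exceeds a number depending only on $\delta$, and $C$ denotes constants depending only on $\delta$. The symbols $O$ and $o$ refer to $z\to\infty$ and are uniform in the prior and in the argument of every function. We write $c_\delta$ for positive numbers that depend only on $\delta$ and tend to zero with it.

For a signed measure $m$, identified with its density if it has one, put
\[
(m\star h)(x)=\int h(x+s)\,m(ds),\qquad \widehat m(\omega)=\int e^{i\omega s}m(ds).
\]
For a function $K$, put $(K\star\Pi)(x)=\int K(\theta-x)\Pi(d\theta)$. Then $m_1\star(m_2\star h)=(m_1*m_2)\star h$. Write $\|h\|_V^2=\int h^2/V$. By the Cauchy--Schwarz inequality,
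\begin{equation}\label{cs}
\|K\star h\|_{V_2}^2\le\|K\|_1\,\sup\frac{|K|\star V_1}{V_2}\;\|h\|_{V_1}^2 .
\end{equation}

Let $\Gamma(v)=\int_0^{|v-1|}\min(t,\delta)\,dt$. For probability densities define
\[
D(h_1,h_2)=\int h_2\,\Gamma(h_1/h_2),\qquad H(h_1,h_2)=\|\sqrt{h_1}-\sqrt{h_2}\|_2 .
\]
By Jensen's inequality, neither increases when the same probability measure acts on both arguments through $\star$. Moreover,
\[
H^2\le\|h_1-h_2\|_{h_1+h_2}^2\le2H^2\le CD .
\]

Let $\phi_+=\beta^{-1}\phi\one_{(z,\infty)}$ and $\phi_-(s)=\phi_+(-s)$. The density $\phi_+$ has mean $\kappa$, and $\phi_+(z+s)=\kappa e^{-zs-s^2/2}$ for $s>0$. Put
\[
u_\pm=\phi_\pm\star\Pi,\qquad g_\pm(x)=f(x\pm1/z),\qquad \DD=D(u_+,g_+)+D(u_-,g_-).
\]
With $w(s)=\frac12\delta^2e^{-\delta^2|s|}$ and $\zeta=\kappa-1/z\in(z-1/z,z)$, define
\begin{gather*}
F=w\star f,\qquad W=F+F(\cdot+\zeta),\\
\EE=\{(s-\kappa)\phi_+(s)\}\star\Pi,\qquad Q=|\EE|+|f''|+|z(g_+-f)-f'| .
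\end{gather*}
Both $\log w$ and $\log F$ are $\delta^2$-Lipschitz. Hence $w\le C\,w*\phi$, and $|m|*w\le Cw$ whenever $\int e^{|s|/2}|m|(ds)\le C$. It follows that
\begin{equation}\label{dom}
|K\star\Pi|\le CF\ \text{ if }|K|\le Cw,\qquad |K\star\Pi|\le CW\ \text{ if }|K|\le Cw(\cdot-z).
\end{equation}
In particular, $f$, $F$ and their first three derivatives are bounded by $CF$. Also $u_+\le CzW$ and $Q\le CW$.

\begin{lemma}\label{lem:kernels}
Let $\sigma=\phi_+*\phi_-$ and $\phi_2=\phi*\phi$.
\begin{enumerate}
\item We have $\phi''=K_0*(\phi_2-\sigma)$ with $|K_0(s)|\le Ce^{-|s|}$.
\item We have $(s-\kappa)\phi_+(s)=(m_0*\phi_+)(s)$ almost everywhere, where $m_0$ has total mass zero. It consists of an atom of mass $z-\kappa$ at the origin and a density $m_1$ with
\[
|m_1(s)|\le e^{-zs}\one\{s>0\}+Cz^{-2}e^{-|s|}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:kernels}]
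Let $R(\xi)=\int_0^\infty e^{-\xi s-s^2/2}ds$. Repeated integration by parts gives $R(\xi)=\xi^{-1}-\xi^{-3}+O(|\xi|^{-5})$ uniformly for $\re\xi\ge0$. Since $\widehat\phi_+(\omega)=\kappa e^{i\omega z}R(z-i\omega)$,
\[
\widehat\sigma(\omega)=\frac{z^2}{z^2+\omega^2}\{1+O(z^{-2})\}
\]
uniformly in the strip $|\operatorname{Im}\omega|\le1$. Outside a fixed rectangle in this strip we therefore have $|\widehat\sigma|\ge\{2(1+|\omega|^2)\}^{-1}\ge2|e^{-\omega^2}|$.

The entire functions $(\widehat\sigma-e^{-\omega^2})/\omega^2$ converge locally uniformly to $(1-e^{-\omega^2})/\omega^2$. The zeros of this limit satisfy $|\operatorname{Im}\omega|\ge\sqrt\pi>1$. Thus
\[
\widehat K_0(\omega)=\frac{\omega^2e^{-\omega^2/2}}{\widehat\sigma(\omega)-e^{-\omega^2}}
\]
is analytic on the closed strip and is bounded there by $C(1+|\omega|^4)e^{-(\re\omega)^2/2}$. Moving the contour of the inverse transform to $\operatorname{Im}\omega=\pm1$ proves the first claim.

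For the second, integration by parts shows that the transform of $s\phi_+(s)$ is $i\omega\widehat\phi_++\kappa e^{i\omega z}$. With $\xi=z-i\omega$, we therefore need
\[
\widehat m_0(\omega)=\frac1{R(\xi)}+i\omega-\kappa=z-\kappa+\frac1\xi+O(|\xi|^{-3}).
\]
This vanishes at $\omega=0$. The term $1/\xi$ is the transform of $e^{-zs}\one\{s>0\}$. The remainder is analytic, and its modulus has integral $O(z^{-2})$ along each horizontal line of the strip. The same contour shift bounds its inverse transform.
\end{proof}

\begin{lemma}\label{lem:flat}
For every prior,
\[
\pi^2I(\Pi)\le(1+c_\delta)z^2\DD\qquad\text{and}\qquad \|Q\|_W^2+\int W\one\{f<W/4\}\le C\DD .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:flat}]
\emph{Step 1: second derivatives.} Let $\psi=\phi(\cdot-1/z)$ and
\[
P_1=\phi_-\star u_+=\sigma\star\Pi,\qquad P_2=\phi_-\star g_+=\psi\star u_-,\qquad P_3=\psi\star g_-=\phi_2\star\Pi .
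\]
Then
\begin{equation}\label{chain}
D(P_1,P_2)+D(P_2,P_3)\le\DD .
\end{equation}
The triangle inequality for $H$ gives $\|P_3-P_1\|_{P_1+P_3}^2\le C\DD$.

By Lemma \ref{lem:kernels}, $f''=K_0\star(P_3-P_1)$. Also $F''=w\star f''$, $F-f=\delta^{-4}F''$ and $|w'|\le w$. So each of $f''$, $F''$, $F-f$ and $F'-f'$ has the form $K\star(P_3-P_1)$ with $|K|\le Cw$. As $w\star(P_1+P_3)\le CF$, inequality \eqref{cs} gives
\begin{equation}\label{second}
\|f''\|_F+\|F''\|_F+\|F-f\|_F+\|F'-f'\|_F\le C\sqrt\DD .
\end{equation}

\emph{Step 2: approximate periodicity.} Suppose that $m$ has mass one, mean zero and $\int e^{|s|}|m|(ds)\le C$. Taylor's formula gives $m\star F-F=T_m\star F''$, where
\[
T_m(s)=\int(t-s)_+\,m(dt)-(-s)_+ .
\]
This kernel is Lipschitz and satisfies $|T_m|+|T_m'|\le Ce^{-|s|}$. By \eqref{cs} and \eqref{second},
\begin{equation}\label{smooth}
\|m\star F-F\|_F+\|(m\star F-F)'\|_F\le C\sqrt\DD .
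\end{equation}
Apply this to $m=\phi$ and to $m=\phi_+(\cdot+\kappa)$. Together with $H(\phi_+\star F,\psi\star F)\le H(u_+,g_+)$, it shows that
\begin{equation}\label{period}
H\big(F(\cdot+\zeta),F\big)=H\big(F(\cdot+\kappa),F(\cdot+1/z)\big)\le C\sqrt\DD .
\end{equation}
Both $F$ and $F(\cdot+\zeta)$ are thus within Hellinger distance $C\sqrt\DD$ of $f$. At each point one of them is at least $W/2$. Hence $\int W\one\{f<W/4\}\le C\DD$.

\emph{Step 3: a second derivative with the sharp constant.} Let $v=O(z^{-2})$ be the variance of $\phi_+$, and put
\[
T=\frac{T_{\phi_2}-T_\sigma}{1-v},\qquad G=T\star F,\qquad \widetilde P_i=(w*\phi)\star P_i .
\]
The kernel $T$ is even and has mass one. The integrals of $e^{|s|}$ against $|T|$, $\sigma$ and $\phi_2$ are bounded by an absolute constant. Consequently \eqref{smooth} applies to $G$. Moreover, the ratios to $F$ of $G$, $\widetilde P_1=\sigma\star F$ and $\widetilde P_3=\phi_2\star F$ differ from one by at most an absolute multiple of $\delta^2$.

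At a fixed point, the function $b\mapsto b\,\Gamma(\widetilde P_1/b)+\widetilde P_3\Gamma(b/\widetilde P_3)$ is a sum of convex functions minimized at $\widetilde P_1$ and at $\widetilde P_3$. Its minimum therefore lies between these two values. There both arguments of $\Gamma$ are within $\delta$ of one, so the function equals
\[
\frac{(\widetilde P_1-b)^2}{2b}+\frac{(b-\widetilde P_3)^2}{2\widetilde P_3}\ge\frac{(\widetilde P_3-\widetilde P_1)^2}{4\max(\widetilde P_1,\widetilde P_3)} .
\]
Inequality \eqref{chain} holds for the $\widetilde P_i$, and $\widetilde P_3-\widetilde P_1=(1-v)G''$. Therefore
\begin{equation}\label{sharp}
\|G''\|_G^2\le4(1+c_\delta)\DD .
\end{equation}

\emph{Step 4: Fisher information.} Let $h=\sqrt G$. We have $|h'|+|h''|\le Ch$, and $h$ vanishes at infinity. Integration by parts gives $\int h''(h')^2/h=\frac13\int(h')^4/h^2\ge0$, so
\[
\|G''\|_G^2=4\int\{h''+(h')^2/h\}^2\ge4\|h''\|_2^2 .
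\]
Splitting at $|\omega|\zeta=2\pi-\delta$ shows that, for all real $\omega$,
\[
\omega^2\le\frac{z^2\omega^4}{(2\pi-\delta)^2}+C|e^{i\omega\zeta}-1|^2 .
\]
By \eqref{smooth} and \eqref{period}, $\|h(\cdot+\zeta)-h\|_2^2\le C\DD$. Plancherel's theorem and \eqref{sharp} now give
\[
\|G'\|_G^2=4\|h'\|_2^2\le(1+c_\delta)z^2\DD/\pi^2 .
\]
Since $\|f'-G'\|_F\le C\sqrt\DD$ and $z$ is large, also
\begin{equation}\label{first}
\|f'\|_F^2\le(1+c_\delta)z^2\DD/\pi^2 .
\end{equation}
Where $f<(1-\delta)F$, the Cauchy--Schwarz inequality and \eqref{dom} give
\[
(f')^2/f\le\{s^2\phi(s)\}\star\Pi\le CF\le C(F-f)^2/F .
\]
Thus $I(\Pi)\le(1-\delta)^{-1}\|f'\|_F^2+C\DD$, and the first assertion follows.

\emph{Step 5: the function $Q$.} We have $z(g_+-f)-f'=K\star f''$ with $K(s)=(1-zs)\one\{0<s<1/z\}$. So \eqref{cs} and \eqref{second} control the last two terms of $Q$. For the first term, Lemma \ref{lem:kernels} gives
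\[
\EE=(z-\kappa)(u_+-g_+)+m_1\star(u_+-g_+)+m_0\star g_+ .
\]
Recall that $\|u_+-g_+\|_{u_++g_+}^2\le C\DD$. The first summand has squared $W$-norm at most $C\DD$, because $|z-\kappa|\le1/z$ and $u_++g_+\le CzW$. So does the second, by \eqref{cs} and $|m_1|\star(u_++g_+)\le CW$.

Since $m_0$ has mass zero, the third summand is $K\star g_+'$ with $K(s)=m_0((s,\infty))$ and $|K(s)|\le Cz^{-1}e^{-|s|}$. By \eqref{cs} and \eqref{first}, its squared norm is at most $Cz^{-2}\|f'\|_F^2\le C\DD$.
\end{proof}

For $j\in\{0,1\}$, let $b(x)$ be $j\mu(x)/z$ clipped to $[-1/2,1/2]$. Consider the credible interval with endpoints
\begin{align*}
r(x)&=\inf\{t:\pr(\theta>t\mid x)\le\beta(1+b(x))\},\\
l(x)&=\sup\{t:\pr(\theta<t\mid x)\le\beta(1-b(x))\},
\end{align*}
and let $L_j$ be its expected length. Then $L_0=L_\et$ and $L_1\ge L_\hpd$. Define
\begin{align*}
U_y(s)&=\beta^{-1}\int_{\theta>y+z}\phi(\theta-y-s)\,\Pi(d\theta),\\
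J(y)&=\int f(y+s)\big[\one\{U_y(s)>(1+b(y+s))f(y+s)\}-\one\{s>0\}\big]ds .
\end{align*}
The first indicator says that $r(y+s)>y+z$. By Markov's inequality $r(X)-X$ is integrable, so Fubini's theorem gives
\begin{equation}\label{fubini}
\E\{r(X)-X-z\}=\int J(y)\,dy .
\end{equation}

\begin{lemma}\label{lem:point}
Write $u=u_+$ and $g=g_+$. At every $y$,
\begin{align*}
\kappa J\le{}&u-f-\frac{jf'}z-(1-2\delta)\,g\,\Gamma(u/g)+\Big(\frac{1-j}2+\delta\Big)\frac{(f')^2}{z^2f}\\
&+Cz^{-1/4}\Big(\frac{Q^2}W+W\one\{f<z^{-1/4}W\}\Big).
\end{align*}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:point}]
Functions without an argument are evaluated at $y$, and $U=U_y$. The ratio $U(s)/f(y+s)$ is nondecreasing, by the monotone likelihood ratio property. For $s\le0$ we have $U(s)\le ue^{zs}$. The integrand defining $J$ is at most $2U(s)$ for $s<-4/z$, at most $f+CW/z$ on $[-4/z,0]$, and nonpositive for $s>0$. Hence
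\begin{equation}\label{crude}
\kappa J\le5f+u/20+CW/z .
\end{equation}
We also have $g\Gamma(u/g)\le\delta(u+g)$ and $|g-f|+|f'|/z\le CW/z$. If $f<z^{-1/4}W$, these bounds and \eqref{crude} prove the claim.

Assume from now on that $f\ge z^{-1/4}W$. For $|s|\le4/z$ we then have $f(y+s)=(1+o(1))f$ and $\mu^{(i)}(y+s)=O(z^{(i+1)/4})$ for $i=0,1,2$. In particular, $b$ is not clipped on this window. On the same window,
\begin{equation}\label{ode}
|U'-\kappa U|\le CW,\qquad |(U'-\kappa U)'|\le CzW,\qquad U'(0)-\kappa u=\EE .
\end{equation}
To see this, write $\theta=y+z+t$ with $t>0$. Then $\beta^{-1}\phi(z+t-s)\le Cze^{-zt/2}$. In the first two expressions this kernel is multiplied by
\[
z+t-s-\kappa=O(t+1/z)\quad\text{and}\quad (z+t-s-\kappa)(z+t-s)-1=O(1+zt+t^2),
\]
respectively, so \eqref{dom} applies. It follows from \eqref{ode} that $U(s)=e^{\kappa s}u+o(f)$ on the window.

\emph{Case 1: $u\ge20f$.} By \eqref{crude}, $\kappa J\le u/3$. On the other hand, $u-f-jf'/z-\delta(u+g)\ge u/2$.

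\emph{Case 2: $u\le f/20$.} Since $e^2/20<1/2$, we have $U(2/z)<f(y+2/z)/2$. By monotonicity, the first indicator in $J$ vanishes for all $s\le2/z$. Thus $\kappa J\le-(2-o(1))f$, whereas $u-f-jf'/z-\delta(u+g)\ge-3f/2$.

\emph{Case 3: $f/20<u<20f$.} Put
\[
t=\log(u/g),\qquad \varrho=\mu/z,\qquad q=Q/(zf).
\]
Then $t=O(1)$, while $\varrho$ and $q$ are $O(z^{-3/4})$. Call a quantity \emph{negligible} if it is $o(t^2+\varrho^2)+O(z^{1/2}q^2)$. In particular, $tq$ and $\varrho q$ are negligible. On the window let
\[
\Lambda(s)=\log\frac{U(s)}{(1+b(y+s))f(y+s)},\qquad \ell=\Lambda(0).
\]
The definition of $Q$ gives $g/f=1+\varrho+O(q)$. Using this, \eqref{ode} and $\mu'=f''/f-\mu^2$, we find
\begin{gather*}
\ell=t+\Delta,\qquad \Delta=(1-j)\varrho+o(\varrho)+O(q),\\
\Lambda'(0)=\kappa\{1-\varrho+o(\varrho)+O(q)\},\qquad \Lambda''(s)=O(z^{5/4}).
\end{gather*}
Thus $\Lambda'=(1+o(1))z$ on the window, and $|\ell|\le\log20+o(1)<3.1$. So $\Lambda$ has a unique zero $s_*$ in the window, and
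\[
-\kappa s_*=\kappa\ell/\Lambda'(0)+O(z^{-3/4}\ell^2).
\]
Because $20e^{-4}<1/2$, monotonicity shows that the first indicator in $J$ vanishes for $s\le-4/z$. Therefore $J\le\int_{s_*}^0f(y+s)\,ds=-s_*f+O(Ws_*^2)$, which gives
\[
\kappa J/f\le\ell+\varrho\ell+\text{negligible}.
\]

Let $\Theta(x)=e^x-1-x$. Then
\begin{align*}
(u-f-jf'/z)/f&=(1+j\varrho)(e^\ell-1)=\ell+\Theta(\ell)+j\varrho\ell+\text{negligible},\\
\Theta(\ell)&=\Theta(t)+t\Delta+\Delta^2/2+O\{|\Delta|(t^2+\Delta^2)\}.
\end{align*}
Subtracting, and using $(1-j)^2=1-j$, we obtain
\[
\frac{\kappa J-(u-f-jf'/z)}f\le-\Theta(t)+\frac{1-j}2\varrho^2+\text{negligible}.
\]
Here $t^2\le C\Theta(t)$, $f=(1+o(1))g$ and $z^{1/2}fq^2\le z^{-5/4}Q^2/W$. Finally, comparison of derivatives on either side of $x=1$ shows that $x-1-\log x\ge\Gamma(x)/(1+\delta)$ for all $x>0$. Applying this at $x=u/g$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
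Integrate Lemma \ref{lem:point}, using $\int u_+=\int f=1$, $\int f'=0$, \eqref{fubini} and the second assertion of Lemma \ref{lem:flat}. Do the same for the reflected prior, which exchanges the two endpoints and the two terms of $\DD$. Adding the results gives
\[
\kappa(2z-L_j)\ge(1-2\delta-Cz^{-1/4})\DD-(1-j+2\delta)I(\Pi)/z^2 .
\]
By the first assertion of Lemma \ref{lem:flat}, the right side is at least $(\pi^2-1+j-c_\delta)I(\Pi)/z^2$ for every prior, once $z$ is large. Since $\kappa\sim z$ and $\delta$ is arbitrary,
\[
\liminf z^3\gamma_\et\ge\pi^2-1,\qquad \liminf z^3\gamma_\hpd\ge\pi^2 .
\]
This also proves Remark \ref{rem:split}.

For the upper bounds, apply Proposition \ref{prop:periodic} with $\varphi=\phi$ and $\omega=2\pi/z$. Then $k=z$, $a=e^{-\omega^2/2}$ and $A=1-a\sim\pi\omega/z$. If $z+S$ has density $\phi_+$, then $\E S=\kappa-z\sim1/z$ and $\E S^2=O(z^{-2})$. Hence
\[
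B=\frac z\kappa\big(\E e^{i\omega S}-a\big),\qquad |B-A|\sim\omega/z .
\]
Restricting $\int(f')^2/f$ to $|x|\le n-\sqrt n$ shows that $\liminf_nI(\Pi_{\epsilon,n})\ge\epsilon^2a^2\omega^2/2-O(\epsilon^3)$. For fixed large $z$, let $n\to\infty$ and then $\epsilon\to0$. This gives
\[
\gamma_\ob\le\frac{|A|^2}{za^2\omega^2}\sim\frac{\pi^2}{z^3},\qquad
\gamma_\et\le\frac{|A|^2-|B-A|^2}{za^2\omega^2}\sim\frac{\pi^2-1}{z^3}.
\]
Since $\gamma_\hpd\le\gamma_\ob$, all three limits follow.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:shorter}]
Theorem \ref{thm:main} gives $\gamma_\et(\alpha)>0$ for small $\alpha$, and $I(\Pi)>0$ for every prior. Both lengths tend to $2z$ along Gaussian priors whose variance tends to infinity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
First suppose that $\Pi$ has a positive continuous density $p$. The upper endpoint $r$ is continuously differentiable and solves $\int_{r(x)}^\infty p(\theta)\phi(\theta-x)\,d\theta=\beta f(x)$. Put $Y=r(X)-X$. Differentiating, and using $\pr(Z>Y\mid x)=\beta$, we obtain
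\begin{align*}
p(r(x))\,r'(x)\,\phi(r(x)-x)&=f(x)\,\E\big[(Z-Y)(\one\{Z>Y\}-\beta)\mid x\big]\\
&\ge\beta f(x)\,\E[(Y-Z)_+\mid x].
\end{align*}
Thus $r$ is increasing and $\int p(r)r'\le1$. Dividing by $\phi(r(x)-x)$ and integrating gives
\[
\E\frac{(Y-Z)_+}{\phi(Y)}\le\frac1\beta .
\]
Consequently $\E Y\le\tau/\beta+\E\sup_y\{y-\tau(y-Z)_+/\phi(y)\}$, where $Z\sim\mathcal N(0,1)$. Reflection gives the same bound for the lower endpoint.

For general $\Pi$, apply this to $\Pi*\mathcal N(0,1/n)$. At each $x$ the marginal densities converge and the posteriors converge weakly. The portmanteau theorem gives $r\le\liminf r_n$ and $l\ge\limsup l_n$. Fatou's lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:laplace}]
By Proposition \ref{prop:periodic}, it suffices to find $\omega$ such that
\[
\rho_\hpd-|A|^2=(\re B)^2-2\re A\,\re B-\sin^2\omega z>0 .
\]
For $\varphi(s)=e^{-|s|}/2$ we have $k=1$, $a=1/(1+\omega^2)$ and $\re B=a(\cos\omega z-1-\omega\sin\omega z)$. The display vanishes at $\omega=2\pi/z$, and its derivative there is $2a(1-a)\omega z>0$. It is therefore positive at a slightly larger frequency.

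For Student $t$ errors take $\omega=2\pi/z$, so that $A=1-a\ge0$. The sign of $\re B$ is that of $\E[\cos\omega Z\mid Z>z]-a$. As $z\to\infty$, we have $a\to1$, while the conditional law of $Z/z$ tends to a Pareto law, under which the mean of $\cos(2\pi\,\cdot)$ is less than one. Hence $\re B<0$ for large $z$, and the display is positive.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:eb}]
If $\Pi_n\to\Pi$ weakly and $x_n\to x$, the corresponding posteriors converge weakly. The limit has a positive density, so their quantiles converge too. By the continuous mapping theorem, $\theta_n$ and the two estimated endpoints converge jointly in distribution to $(\theta,l(X),r(X))$. Since $\theta$ equals an endpoint with probability zero, both limits follow. The last assertion is Corollary \ref{cor:shorter}.
\end{proof}

\end{document}
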